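\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\hatA}{\widehat{\mathcal{A}}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\rd}{\mathrm{rd}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\msg}{msg}

\begin{document}

\title{Multi-Winner Elections: High RAT-Degree Is Compatible with the Approximate Core but with No Constant Approximation of EJR+}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approval-based elections with $n$ voters, $k$ seats, and more than $k$ candidates.
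The \emph{RAT-Degree} of a rule is the number of other ballots a voter must know before she has a safe and profitable misreport.
Ai and Tao proved that \emph{Justified Representation} is compatible with RAT-Degree $n-O(1)$ and asked about stronger axioms.
We show that two such axioms, EJR+ and the core, behave in opposite ways.

Every EJR+ rule, even a randomized one, has RAT-Degree $O(\lceil n/k\rceil)$, and $n/k-O(1)$ is attainable.
The upper bound survives every constant relaxation: if the quota is multiplied by $\alpha\ge1$, the RAT-Degree is less than $(4\alpha+6)^{4\alpha+6}\lceil n/k\rceil$.

In contrast, for every fixed rational $\varepsilon\in(0,1]$, we construct a mechanism with RAT-Degree at least $\varepsilon n-O_\varepsilon(1)$ whose output is in the core for the quota $(1+\varepsilon)n/k$.
In particular, the $2$-approximate core is compatible with RAT-Degree $n-O(1)$.
For the exact core, we obtain RAT-Degree at least $nk/(n+2k)-O(1)$, which is linear in $n$ when $n=O(k)$.
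All our mechanisms are deterministic and anonymous, fill all $k$ seats, and run in polynomial time.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each of $n$ voters names the candidates she accepts, and a rule selects $k$ candidates~\cite{lackner2023}.
A proportional rule should give a group of $\ell n/k$ like-minded voters influence over $\ell$ seats.
\emph{Justified Representation} (JR)~\cite{aziz2017} asks for this only when $\ell=1$.
It can therefore be satisfied by giving a single seat to a party that contains almost all voters.

Two stronger axioms cover groups of every size.
\emph{Extended Justified Representation Plus} (EJR+)~\cite{brill2023} lets a group object by naming one losing candidate.
It is satisfied by \emph{Proportional Approval Voting} (PAV) and by the \emph{Method of Equal Shares} (MES)~\cite{peters2020}.
The \emph{Core}~\cite{aziz2017} lets a group object by proposing a committee of its own.
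Becker, Greger, and Peters~\cite{becker2026} recently proved that the core is never empty, using a property called \emph{Core+} that implies both axioms.

Proportionality gives voters a reason to misreport.
Peters~\cite{peters2018} showed that it conflicts with strategyproofness under a mild efficiency assumption.
Ai and Tao~\cite{ai2026} removed this assumption for JR and allowed randomization.
They then considered the \emph{RAT-Degree} of Hartman, Segal-Halevi, and Tao~\cite{hartman2025}, which counts the ballots a voter must know before she can misreport with a chance of gain and no risk of loss.
They found that PAV and MES have low RAT-Degree, whereas some JR mechanism has RAT-Degree at least $n-5$, and a polynomial-time one has RAT-Degree at least $n-7$.

They left open whether stronger representation axioms admit similar guarantees.
The answer decides how their results should be read.
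The low RAT-Degree of PAV and MES could be a defect of these two rules, or it could be the cost of representing large groups properly.

\subsection{Our Results}

Throughout, there are $m>k$ candidates.
For $\alpha\ge1$, the terms $\alpha$-EJR+ and $\alpha$-core refer to the two axioms with the quota $n/k$ replaced by $\alpha n/k$.

We first show that EJR+ itself forces a low RAT-Degree.
If $k\ge3$ divides $n$, every EJR+ rule has RAT-Degree less than $3n/k$ (Theorem~\ref{thm:exact-ejr}).
This is optimal up to a factor of three and an additive constant (Proposition~\ref{prop:basic}).
Our main impossibility says that relaxing the axiom helps very little.
For all $n$ and $k$, every $\alpha$-EJR+ rule has RAT-Degree less than
\[
 (4\alpha+6)^{4\alpha+6}\,\lceil n/k\rceil
\]
(Theorem~\ref{thm:approx-ejr}).
For $n\ge k$ and $\alpha=o(\log k/\log\log k)$, this is $n/k^{1-o(1)}$.
Both theorems apply to randomized rules and assume neither anonymity nor efficiency.
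The second proof nests free-riding inside free-riding, so that a group can secure more and more seats per member.

Our main positive result is that the approximate core escapes this impossibility.
For every fixed rational $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-core mechanism with RAT-Degree at least $\varepsilon n-O_\varepsilon(1)$ (Theorem~\ref{thm:approx-core}).
Thus, an arbitrarily small constant relaxation of the core permits linear RAT-Degree, and a factor of two permits $n-O(1)$.
The same mechanism satisfies the $(1+\varepsilon)$-EJR+ condition for all losing candidates but at most one.
So the impossibility depends on a single losing candidate.

Finally, there is an exact core mechanism with RAT-Degree at least $nk/(n+2k)-O(1)$ (Theorem~\ref{thm:exact-core}).
When $n=O(k)$, the core therefore permits RAT-Degree $\Omega(n)$, while EJR+ permits only $O(1)$.
We do not determine the best RAT-Degree of the exact core when $n$ is much larger than $k$.

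The constructions rest on a new way to certify core stability (Lemma~\ref{lem:core}).
Core+ cannot be used directly, because it implies EJR+.
We instead impose core+ on part of the candidate set and use the remaining winners to absorb the unspent budgets of those who approve one chosen loser.
This reduces the choice of which candidate can lose to a matching problem.

\subsection{Related Work}

The closest work is that of Ai and Tao~\cite{ai2026}, from which we take three ideas.
They use matchings to decide which candidates must win, they refute safety by finding a pair of committees that gives a strict loss, and they let unknown voters select this pair through nearly full ballots.
Lemma~\ref{lem:required}(ii) adapts one of their lemmas.
As in their work, our mechanisms establish what the axioms allow and are not proposals for practical elections.
Our approximate mechanisms relax the quota also for JR, so they do not subsume theirs.

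Safe manipulation under partial information was studied earlier by Conitzer, Walsh, and Xia~\cite{conitzer2011}.
Sinay and Gonen~\cite{sinay2026} consider reports that only drop candidates, with outcomes compared by inclusion.
In that model, they locate the threshold for PAV near $n/k$ and give $\alpha$-JR Thiele rules that resist about $\alpha n/(k+2\alpha-1)$ known ballots.
Our upper bounds concern all rules satisfying an axiom.
The profile in Theorem~\ref{thm:exact-ejr} and the device of changing identical voters one at a time come from the strategyproofness proofs in~\cite{peters2018,ai2026}.

Approximating the core by raising the quota follows Jiang, Munagala, and Wang~\cite{jiang2020}.
We use the core+ theorem of~\cite{becker2026} in the affordable form due to Aziz and Vollen~\cite{aziz2026}.
The proof of Lemma~\ref{lem:core} extends the payment argument of~\cite{becker2026}.

\section{Preliminaries}

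There are voters $N=\{1,\ldots,n\}$, a set $C$ of $m$ candidates, and $k$ seats, where $1\le k<m$.
A profile $\calA=(A_1,\ldots,A_n)$ consists of arbitrary ballots $A_i\subseteq C$.
A voter with true ballot $T$ has utility $u_T(W)=|W\cap T|$, and we abbreviate $u_{A_i}$ to $u_i$.
Write $\|\calA\|$ for the number of nonempty ballots, $P+c$ for $P\cup\{c\}$, and
\[
 \supp_{\calA}(B)=\{i\in N:A_i\cap B\ne\varnothing\}.
\]
A \emph{Subprofile} of $\calA$ is obtained by making some ballots empty.
A rule, or mechanism, maps each profile to a committee of at most $k$ candidates.
It is \emph{Anonymous} if it depends only on the multiset of ballots.

\begin{definition}
Let $\alpha\ge1$ and $q=\alpha n/k$.
A set $W\subseteq C$ satisfies \emph{$\alpha$-EJR+ for a candidate} $c\notin W$ if, for each integer $\ell\ge1$, fewer than $\ell q$ voters $i$ have $c\in A_i$ and $u_i(W)<\ell$.
It satisfies \emph{$\alpha$-EJR+} if this holds for all $c\notin W$.

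The set $W$ is in the \emph{$\alpha$-Core} if there are no nonempty $S\subseteq N$ and $Z\subseteq C$ with $|S|\ge q|Z|$ and $u_i(Z)>u_i(W)$ for all $i\in S$.
We omit $\alpha$ when $\alpha=1$.
\end{definition}

A randomized rule satisfies an axiom if every committee in its support does.
For such rules, utilities below are expected utilities.
We write $D+T+\bfU$ for the profile consisting of known ballots $D$, a manipulator's ballot $T$, and a completion $\bfU$ of the unknown ballots.

\begin{definition}[\cite{hartman2025}]
Fix a voter with true ballot $T$ and known ballots $D$.
A report $R\ne T$ is \emph{Safe} under a rule $\mu$ if
$u_T(\mu(D+R+\bfU))\ge u_T(\mu(D+T+\bfU))$ for all $\bfU$.
It is \emph{Profitable} if the inequality is strict for some $\bfU$.
The \emph{RAT-Degree} $\rd(\mu)$ is the least $|D|$ that admits a safe and profitable report, or $n$ if there is none.
\end{definition}

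Our mechanisms use the following payment condition.

\begin{definition}\label{def:stable}
Let $X\subseteq C'\subseteq C$.
The set $X$ is \emph{Stable on $C'$} at $\calA$ if there are reserves $r_i\ge0$ and payments $0\le p_{ix}\le r_i$, for $x\in A_i\cap X$, such that
\[
 r_i+\sum_{x\in A_i\cap X}p_{ix}=1\ \ (i\in N),\qquad
 \sum_{i:x\in A_i}p_{ix}\le q\ \ (x\in X),\qquad
 \sum_{i:x\in A_i}r_i<q\ \ (x\in C'\setminus X).
\]
It is \emph{Fundable} if $|\supp_{\calA}(B)|\ge q|B|$ for all $B\subseteq X$.
\end{definition}

For $q=n/k$, stability on $C$ is core+~\cite[Theorem~3.2]{becker2026}, and fundability is Hall's condition for affordability.
Stability can be tested by linear programming.
It is preserved when we pass to a subprofile or enlarge $X$ within $C'$.
Since $r_i\ge1/(u_i(X)+1)$, every superset of a stable set satisfies $\alpha$-EJR+ for all losing candidates in $C'$.

\begin{theorem}[\cite{becker2026,aziz2026}]\label{thm:blackbox}
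Fix a rational $\alpha\ge1$.
Given a profile and $C'\subseteq C$, one can compute in polynomial time a fundable set that is stable on $C'$.
\end{theorem}

Stability is due to~\cite{becker2026}, and fundability was added in~\cite{aziz2026}; see also the account in~\cite[Sect.~2]{baychkov2026}.
The statement reduces to the usual case $\alpha=1$ and $C'=C$.
For $\alpha=\alpha_1/\alpha_2$, delete the candidates outside $C'$, use $\alpha_2k$ seats, and pad the election with unapproved candidates and with empty ballots up to $\alpha_1n$ voters.
We run all algorithms on the sorted list of ballots and break ties in a fixed way, so their outputs are anonymous.

\section{RAT-Degree of EJR+ Rules}\label{sec:negative}

In this section, $\mu$ may be randomized.
A \emph{Partial Profile} assigns ballots to some of the voters.
It \emph{Secures} $Y\subseteq C$ if, at every completion, the output of $\mu$ contains $Y$ with probability one.
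We use RAT-Degree only through the next lemma.

\begin{lemma}\label{lem:transfer}
Suppose that a partial profile on at most $\rd(\mu)$ voters secures $T$.
It still secures $T$ after any of its ballots are replaced by $T$.
\end{lemma}
\begin{proof}
It suffices to replace one ballot $R\ne T$.
Let its owner have true ballot $T$ and know the rest of the partial profile.
The report $R$ gives her the maximum utility $|T|$ at every completion, so it is safe.
She knows fewer than $\rd(\mu)$ ballots, so it is not profitable.
Hence, reporting $T$ also gives utility $|T|$ at every completion.
\end{proof}

\subsection{Exact EJR+}

\begin{theorem}\label{thm:exact-ejr}
If $k\ge3$ divides $n$, every EJR+ rule $\mu$ has $\rd(\mu)<3n/k$.
\end{theorem}
\begin{proof}
Suppose that $\rd(\mu)\ge3n/k$.
Choose distinct candidates $x,y_1,\ldots,y_k$, split the voters into $k$ equal groups, and give group $h$ the ballot $\{x,y_h\}$.
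Fix $h$ and two other groups.
These two groups secure $x$, by EJR+ with $\ell=2$.
If group $h$ reports $\{y_h\}$, it secures $y_h$, by EJR+ with $\ell=1$.
By Lemma~\ref{lem:transfer}, the three groups also secure $\{x,y_h\}$ with their original ballots.
This holds for every $h$, so the output at the full profile contains $k+1$ candidates, a contradiction.
\end{proof}

\subsection{Approximate EJR+}

The preceding proof uses each group twice, once for a shared candidate and once for its own.
To defeat a larger quota, we repeat this step.
Lemma~\ref{lem:transfer} merges several groups into one group with a common ballot, and the merged group can free-ride again.

\begin{theorem}\label{thm:approx-ejr}
For all $n\ge1$, $1\le k<m$, and $\alpha\ge1$, every $\alpha$-EJR+ rule $\mu$ has
\[
 \rd(\mu)<(4\alpha+6)^{4\alpha+6}\,\lceil n/k\rceil.
\]
\end{theorem}
\begin{proof}
Put $b=\lceil k/n\rceil$ and $Q=\lceil\alpha bn/k\rceil$.
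Since $1\le bn/k\le2\lceil n/k\rceil$,
\begin{equation}\label{eq:Q}
 Q\le(\alpha+1)bn/k\le2(\alpha+1)\lceil n/k\rceil.
\end{equation}
A voter who approves a loser has utility less than the size of her ballot.
Thus, $\alpha$-EJR+ at level $\ell b$ gives the following for every integer $\ell\ge1$:
\begin{equation}\label{eq:short}
 \text{$\ell Q$ voters with ballots of size at most $\ell b$ secure all their common candidates.}
\end{equation}
For $j\ge2$, define the integers $w_j=(j+1)!/6$ and $t_j=jw_j/2$.
They satisfy
\[
 w_2=t_2=1,\qquad w_{j+1}=(j+2)w_j,\qquad t_{j+1}=(j+1)(w_j+t_j).
\]
We claim that if $w_jQ\le\rd(\mu)$, then any $w_jQ$ voters who all report a set $Y$ with $|Y|\le t_jb$ secure $Y$.

For $j=2$, this is~\eqref{eq:short} with $\ell=1$.
Assume the claim for $j$, and take $w_{j+1}Q\le\rd(\mu)$ voters and a set $Y$ with $|Y|\le t_{j+1}b$.
Put $\ell=(j+1)w_j$.
As $t_{j+1}=(\ell-t_j)+(j+2)t_j$, we can partition $Y$ into possibly empty sets $Y_0,\ldots,Y_{j+2}$ with
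\[
 |Y_0|\le(\ell-t_j)b,\qquad |Y_h|\le t_jb\quad(1\le h\le j+2).
\]
Split the voters into $j+2$ groups of size $w_jQ$.
Let $D$ be the partial profile in which group $h$ reports $Y_0\cup Y_h$.

Fix $h$, and let group $h$ report $Y_h$ instead.
By induction, this group secures $Y_h$.
The other groups contain $\ell Q$ voters with ballots of size at most $\ell b$, so they secure $Y_0$ by~\eqref{eq:short}.
Lemma~\ref{lem:transfer} shows that $D$ secures $Y_0\cup Y_h$.
Since $h$ was arbitrary, $D$ secures $Y$.
A second use of Lemma~\ref{lem:transfer} replaces every ballot of $D$ by $Y$ and proves the claim.

Now take $j=\lceil4\alpha\rceil+4$ and suppose that $\rd(\mu)\ge w_jQ$.
Then $n\ge w_jQ$, so there are $g=\lfloor n/(w_jQ)\rfloor>n/(2w_jQ)$ disjoint groups of size $w_jQ$.
Each can secure any set of at most $t_jb$ candidates.
By~\eqref{eq:Q},
\[
 g\,t_jb>\frac{jbn}{4Q}\ge\frac{jk}{4(\alpha+1)}\ge k.
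\]
The groups can therefore secure $k+1$ candidates together, which is impossible.
Hence,
\[
 \rd(\mu)<w_jQ\le\frac{\alpha+1}{3}\,(j+1)!\,\lceil n/k\rceil\le(j+1)^{j+1}\lceil n/k\rceil,
\]
and $j+1\le4\alpha+6$.
\end{proof}

\section{Core Mechanisms with High RAT-Degree}\label{sec:positive}

All mechanisms in this section are deterministic and select exactly $k$ candidates.
We keep the notation $q=\alpha n/k$, with $\alpha$ a fixed rational number.
Section~\ref{sec:omit} builds core committees that omit a given candidate, and Sect.~\ref{sec:required} identifies the candidates that our mechanisms must select.
Section~\ref{sec:loss} explains how unknown voters can make a report unsafe.
The last two subsections combine these tools.

\subsection{Core Committees That Omit a Candidate}\label{sec:omit}

Suppose that we delete a candidate $c$ and compute a stable set on the rest.
The reserves of the supporters of $c$ may then exceed the quota.
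We will charge part of these reserves to other winners, for which nobody has paid.

\begin{definition}
Let $c\notin P$.
A \emph{Routing} for $c$ into $P$ consists of numbers $z_{ix}\ge0$, for voters $i$ approving $c$ and candidates $x\in A_i\cap(P+c)$, such that
\[
 \sum_xz_{ix}=1\ \text{ for each such $i$},\qquad
 \sum_iz_{ix}\le q\ \ (x\in P),\qquad \sum_iz_{ic}<q.
\]
\end{definition}

\begin{lemma}\label{lem:core}
Every superset of $P\cup X$ is in the $\alpha$-core if one of the following holds:
\begin{enumerate}
\item[(i)] $X$ is stable on $C'=C\setminus P$;
\item[(ii)] some $c\notin P$ has a routing into $P$, and $X$ is stable on $C'=C\setminus(P+c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $z_{ix}=0$ wherever it is undefined.
For $x\in A_i$, define the price
\[
 \pi_i(x)=\begin{cases}
 p_{ix},&x\in X,\\
 r_i,&x\in C'\setminus X,\\
 r_iz_{ix},&x\notin C'.
 \end{cases}
\]
Since $r_i\le1$, the prices of each candidate sum to at most $q$.
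For a candidate outside $P\cup X$, they sum to less than $q$.

Let $G_i=A_i\setminus(C'\setminus X)$.
Members of $G_i$ cost voter $i$ at most $r_i$, and her other approved candidates cost exactly $r_i$.
Thus, for every $Z\subseteq C$,
\begin{equation}\label{eq:price}
 \pi_i(Z\cap A_i)\ge\pi_i(G_i)+r_i\bigl(u_i(Z)-|G_i|\bigr).
\end{equation}
If (ii) holds and $i$ approves $c$, then $\pi_i(G_i)=1$ and $|G_i|=u_i(P\cup X)+1$.
Otherwise, $\pi_i(G_i)=1-r_i$ and $|G_i|=u_i(P\cup X)$.
In both cases, the right-hand side of~\eqref{eq:price} is at least one whenever $u_i(Z)>u_i(P\cup X)$.

Suppose that all members of a nonempty group $S$ strictly prefer $Z$ to a superset of $P\cup X$.
Then $Z\not\subseteq P\cup X$, and so $|S|\le\sum_{i\in S}\pi_i(Z\cap A_i)<q|Z|$.
\end{proof}

To find routings, we measure how far a set is from being fundable.
Define the \emph{Deficiency} $\delta_{\calA}$ by
\[
 f_{\calA}(B)=q|B|-|\supp_{\calA}(B)|,\qquad
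 \delta_{\calA}(P)=\max_{B\subseteq P}f_{\calA}(B).
\]
It is nondecreasing in $P$, vanishes exactly on fundable sets, and can be computed by a maximum-flow algorithm.

\begin{lemma}\label{lem:routing}
If $\delta_{\calA}(P+c)>\delta_{\calA}(P)$, then $c$ has a routing into $P$, computable in polynomial time.
\end{lemma}
\begin{proof}
Put $\eta=\delta_{\calA}(P+c)-\delta_{\calA}(P)$, so $0<\eta\le q$.
Let $B\subseteq P+c$ attain $\delta_{\calA}(P+c)$.
It contains $c$.
For a nonempty set $S$ of supporters of $c$, let $Z=B\cap\bigcup_{i\in S}A_i$.
Then $B\setminus Z\subseteq P$, and every voter in $S$ supports $B$ but not $B\setminus Z$.
Therefore,
\[
 \eta\le f_{\calA}(B)-f_{\calA}(B\setminus Z)\le q|Z|-|S|.
\]
This is Hall's condition for sending one unit from each supporter of $c$ to her approved candidates in $B$, when $c$ has capacity $q-\eta$ and the others have capacity $q$.
A maximum flow gives the routing.
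\end{proof}

\subsection{Required Candidates}\label{sec:required}

By Lemma~\ref{lem:transfer}, if some report secures a voter's whole ballot, the truth must secure it too.
We define two sets of required candidates with this property.

\begin{lemma}\label{lem:super}
Let $\calA'$ be a subprofile of $\calA$, let $P\subseteq P'$, and let $c\notin P'$.
Then
\[
 \delta_{\calA}(P+c)-\delta_{\calA}(P)\le\delta_{\calA'}(P'+c)-\delta_{\calA'}(P').
\]
\end{lemma}
\begin{proof}
For all sets $B,B'$,
\begin{equation}\label{eq:super}
 f_{\calA}(B)+f_{\calA'}(B')\le f_{\calA}(B\cap B')+f_{\calA'}(B\cup B').
\end{equation}
Indeed, the terms containing $q$ agree, and each voter lies in at least as many support sets on the left as on the right.
Choose $B$ attaining $\delta_{\calA}(P+c)$ and $B'$ attaining $\delta_{\calA'}(P')$.
The lemma follows because $B\cap B'\subseteq P$ and $B\cup B'\subseteq P'+c$.
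\end{proof}

\begin{definition}
A set $P$ is \emph{Closed} at $\calA$ if $\delta_{\calA}(P+c)>\delta_{\calA}(P)$ for all $c\notin P$.
It is \emph{Admissible} if $\delta_{\calA}(P)\le n-\|\calA\|$.
Let $\Psi(\calA)$ be the intersection of all closed admissible sets, and let $\Phi(\calA)$ be the intersection of all closed sets.
\end{definition}

Every set extends to a closed set of the same deficiency: keep adding candidates that do not increase it.
Starting from $\varnothing$ gives a closed fundable set, which contains $\Psi(\calA)$.
Since $q|P|\le\delta_{\calA}(P)+\|\calA\|$ for every $P$, we obtain
\begin{equation}\label{eq:sizes}
 |\Psi(\calA)|\le\|\calA\|/q,\qquad\text{and}\qquad |P|\le n/q\ \text{ for every admissible $P$}.
\end{equation}

\begin{lemma}\label{lem:required}
Let $\Gamma$ be $\Psi$ or $\Phi$.
\begin{enumerate}
\item[(i)] Closed sets remain closed, and admissible sets remain admissible, at any subprofile $\calA'$ of $\calA$.
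Hence, $\Gamma(\calA')\subseteq\Gamma(\calA)$.
\item[(ii)] Let $\calA^T$ and $\calA^R$ differ only in one ballot, which is $T$ and $R$, respectively.
If $T\subseteq\Gamma(\calA^R)$, then $T\subseteq\Gamma(\calA^T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} For closed sets, use Lemma~\ref{lem:super} with $P'=P$.
Making a nonempty ballot empty raises each deficiency by at most one and raises $n-\|\calA\|$ by one, so admissibility is preserved.

\emph{(ii)} We give the proof for $\Psi$.
For $\Phi$, regard every set as admissible.
We may assume $T\ne\varnothing$, and we use the subscripts $T,R$ for the two profiles.

First, adding $c\in\Psi(\calA^R)$ to a set that is admissible at $\calA^R$ does not change its deficiency there.
Otherwise, by Lemma~\ref{lem:super}, the greedy extension to a closed set would never add $c$, and we would obtain a closed admissible set without $c$.

Let $P$ be closed and admissible at $\calA^T$, and put $P_0=P\setminus T$.
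The ballot $T$ supports no subset of $P_0$, so
\[
 \delta_R(P_0)\le\delta_T(P_0)\le\delta_T(P).
\]
As $\|\calA^R\|\le\|\calA^T\|$, the set $P_0$ is admissible at $\calA^R$.
Adding the members of $T$ one at a time gives $\delta_R(P\cup T)=\delta_R(P_0)\le\delta_T(P)$.
Now let $B\subseteq P\cup T$.
If $B$ meets $T$, then $f_T(B)\le f_R(B)\le\delta_T(P)$.
If not, then $B\subseteq P$, and again $f_T(B)\le\delta_T(P)$.
Thus, $\delta_T(P\cup T)=\delta_T(P)$.
Since $P$ is closed, it contains $T$.
\end{proof}

\subsection{Selecting a Strict Loss}\label{sec:loss}

To show that a report is unsafe, we need a truthful outcome that is better than a reported outcome.
A common partial committee with a free seat almost suffices.

\begin{lemma}\label{lem:loss}
Let $T\subseteq C$, and let $\calF,\calF'$ be families of sets of size less than $k$ with a common member.
Suppose that some member of $\calF$ does not contain $C\setminus T$, and some member of $\calF'$ does not contain $T$.
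Then there are size-$k$ committees $W$ and $V$, containing members of $\calF$ and $\calF'$ respectively, with $u_T(W)>u_T(V)$.
\end{lemma}
\begin{proof}
Let $F$ be a common member and put $O=C\setminus T$.
As $m>k$, a set of size less than $k$ that omits a candidate extends to a size-$k$ committee that omits it.
If $T\subseteq F$, take $W\supseteq F$ and choose $V$ to omit a member of $T$.
If $O\subseteq F$, take $V\supseteq F$ and choose $W$ to omit a member of $O$; then $u_T(W)>k-|O|=u_T(V)$.
Otherwise, choose $x\in T\setminus F$ and $y\in O\setminus F$, and extend $F$ to a set $F^*\subseteq C\setminus\{x,y\}$ of size $k-1$.
Take $W=F^*+x$ and $V=F^*+y$.
\end{proof}

A constant number of unknown voters can tell the mechanism which pair to use.
For $1\le a<m$, let
\[
 \Sigma_a=\{C\setminus O:O\subseteq C,\ |O|\le a\}.
\]
A \emph{Message} of length $t$ is a list of $t$ subsets of $C$, each of size at most $a$.
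A larger set is sent as a union of several entries.
Appendix~\ref{app:messages} proves the following lemma.

\begin{lemma}\label{lem:message}
For each $t\ge1$, there is an integer $s(t)\ge3$ with the following property.
For $1\le a<m$, there is an anonymous polynomial-time function $\msg$ from profiles to messages of length $t$ such that, whenever $|D|+1+s(t)\le n$, $T\ne R$, and $M,M'$ are messages, some completion $\bfU$ satisfies
\[
 \msg(D+T+\bfU)=M,\qquad \msg(D+R+\bfU)=M'.
\]
This completion has at most $s(t)$ nonempty ballots, all from $\Sigma_a$.
\end{lemma}

As a first application, we match the order of the bounds in Sect.~\ref{sec:negative}.

\begin{proposition}\label{prop:basic}
For each fixed rational $\alpha\ge1$, there is an anonymous polynomial-time mechanism that satisfies $\alpha$-EJR+, selects from the $\alpha$-core, and has RAT-Degree at least $\min\{\alpha n/k,n\}-O(1)$.
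\end{proposition}
\begin{proof}
Take $a=\lfloor m/2\rfloor$, so every subset of $C$ is the union of a message of length three.
If $\|\calA\|<q$ and the union of $\msg(\calA)$ has size $k$, select this union.
Otherwise, extend the set from Theorem~\ref{thm:blackbox}, with $C'=C$, to size $k$.
When $\|\calA\|<q$, every set is stable with zero payments.
Thus, every output is stable on $C$ and satisfies both axioms.

Suppose that $|D|<\min\{q,n\}-s(3)-1$ and that $R$ is profitable.
Then $u_T(W)>u_T(V)$ for some size-$k$ committees $W,V$.
Lemma~\ref{lem:message} gives a completion at which $T$ selects $W$ and $R$ selects $V$, so $R$ is unsafe.
\end{proof}

\subsection{The Approximate Core}

\begin{theorem}\label{thm:approx-core}
For every rational $\varepsilon\in(0,1]$, there are a constant $s_\varepsilon$ and an anonymous polynomial-time mechanism $\mu_\varepsilon$ such that, for all $n\ge1$ and $1\le k<m$, its output is in the $(1+\varepsilon)$-core and
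\[
 \rd(\mu_\varepsilon)\ge\varepsilon n-s_\varepsilon.
\]
Each output also satisfies $(1+\varepsilon)$-EJR+ for all losing candidates but at most one.
\end{theorem}
\begin{proof}
Put $\alpha=1+\varepsilon$ and $a=\lfloor\varepsilon k/\alpha\rfloor$.
If $a=0$, then $\varepsilon n\le\min\{q,n\}$, and we use Proposition~\ref{prop:basic}.
Assume $a\ge1$, so that $\varepsilon k/4\le a\le k/2$.

\emph{The mechanism.}
Let $\hatA$ be the subprofile of $\calA$ in which all ballots from $\Sigma_a$ are made empty.
A \emph{Certificate} at $\hatA$ is a triple $(P,c,X)$ such that, at $\hatA$, the set $P$ is closed and admissible, $c\notin P$, and $X$ is stable on $C\setminus(P+c)$.
Certificates can be checked in polynomial time, and they remain valid at subprofiles by Lemma~\ref{lem:required}(i).

Messages of length $t=3\lceil4/\varepsilon\rceil+1$ can describe any tuple $(W,P,c,X)$ whose three sets have size at most $k$.
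The mechanism reads such a tuple from $\msg(\calA)$.
It selects $W$ if $|W|=k$, $P\cup X\subseteq W$, and $(P,c,X)$ is a certificate at $\hatA$.
In every other case, it computes a fundable set that is stable on $C$ at $\hatA$, extends it to a closed fundable set, and fills the remaining seats.
This is possible because fundable sets have size at most $n/q\le k$.

\emph{Representation.}
By Lemmas~\ref{lem:routing} and~\ref{lem:core}, the output is in the $\alpha$-core at $\hatA$.
By stability, it satisfies $\alpha$-EJR+ there for all losers except possibly $c$.
A voter with a ballot in $\Sigma_a$ has utility at least $k-a\ge n/q$.
An objection under either axiom has $|Z|\le n/q$ or $\ell\le n/q$, so this voter cannot take part in one.
Both guarantees therefore hold at $\calA$.

\emph{RAT-Degree.}
Let $|D|<\varepsilon n-s(t)$, so $|D|+1+s(t)\le n$ and $|D|+2<\varepsilon n$.
Let $R$ be a profitable report for the true ballot $T$, and put $O=C\setminus T$.
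Pad $D+T$, $D+R$, and $D+T+R$ with empty ballots to obtain profiles $\calA^T$, $\calA^R$, and $\calA^+$.

The output at any profile $\calA$ contains $\Psi(\hatA)$.
By Lemma~\ref{lem:required}(i), every truthful outcome thus contains $\Psi(\hatA^T)$, and every reported outcome contains $\Psi(\hatA^R)$.
A size-$k$ committee containing $T$ has maximum utility, and one containing $O$ has minimum utility.
Since $R$ is profitable,
\begin{equation}\label{eq:profitable}
 T\not\subseteq\Psi(\hatA^T),\qquad O\not\subseteq\Psi(\hatA^R).
\end{equation}
We show that the two profiles can be exchanged:
\begin{equation}\label{eq:reverse}
 T\not\subseteq\Psi(\hatA^R),\qquad O\not\subseteq\Psi(\hatA^T).
\end{equation}
By~\eqref{eq:sizes}, both sets $\Psi$ have size less than $\varepsilon n/q=\varepsilon k/\alpha$, and hence at most $a$.
Suppose that $T\subseteq\Psi(\hatA^R)$.
Then $|T|\le a<m-a$, so $T\notin\Sigma_a$ and the manipulator's ballot at $\hatA^T$ is still $T$.
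Lemma~\ref{lem:required}(ii) contradicts~\eqref{eq:profitable}.
Suppose next that $O\subseteq\Psi(\hatA^T)$.
Then $|O|\le a$, so $T\in\Sigma_a$ and $\hatA^T$ is a subprofile of $\hatA^R$.
Now Lemma~\ref{lem:required}(i) contradicts~\eqref{eq:profitable}.
This proves~\eqref{eq:reverse}.

Consider any of $\hatA^T,\hatA^R,\hatA^+$ and a candidate $c$ outside its set $\Psi$.
Choose a closed admissible set $P$ without $c$, and obtain $X$ from Theorem~\ref{thm:blackbox} with $C'=C\setminus(P+c)$.
Then $(P,c,X)$ is a certificate, $c\notin P\cup X$, and
\begin{equation}\label{eq:room}
 |P\cup X|\le\frac nq+\frac{|D|+2}{q}<\frac{(1+\varepsilon)n}{q}=k.
\end{equation}
Let $\calF$ and $\calF'$ consist of the sets $P\cup X$ of size less than $k$ that come from certificates at $\hatA^T$ and $\hatA^R$, respectively.
Up to the order of voters, both profiles are subprofiles of $\hatA^+$.
Since $\Psi(\hatA^+)\ne C$ by~\eqref{eq:sizes}, the construction at $\hatA^+$ gives a common member of $\calF$ and $\calF'$.
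By~\eqref{eq:reverse} and~\eqref{eq:room}, the other hypotheses of Lemma~\ref{lem:loss} hold as well.
We obtain committees $W,V$ with certificates at $\hatA^T,\hatA^R$ and $u_T(W)>u_T(V)$.

Use Lemma~\ref{lem:message} to send $W$ and its certificate under $T$, and $V$ and its certificate under $R$.
The nonempty ballots of this completion lie in $\Sigma_a$, so the mechanism checks the certificates at $\hatA^T$ and $\hatA^R$ and accepts both.
Thus, $R$ is unsafe.
\end{proof}

\subsection{The Exact Core}

We now take $\alpha=1$ and $q=n/k$.
An admissible set may then fill the whole committee.
We therefore use $\Phi$ in place of $\Psi$ and keep only the candidates that a routing needs.

\begin{lemma}\label{lem:phi}
The set $\Phi(\calA)$ is computable in polynomial time and has the following properties.
\begin{enumerate}
\item[(i)] At least $q|\Phi(\calA)|$ voters have a nonempty ballot contained in $\Phi(\calA)$.
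\item[(ii)] Making a ballot $A_i\not\subseteq\Phi(\calA)$ empty does not change $\Phi(\calA)$.
\item[(iii)] For each $c\notin\Phi(\calA)$, one can compute in polynomial time a set $F_c(\calA)\supseteq\Phi(\calA)$ that omits $c$, is in the core, and has size at most $(1+2/q)\|\calA\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:super} with $\calA'=\calA$, the maximizers of $f_{\calA}$ are closed under intersection.
Let $B_0$ be the smallest one.
Then $c\in B_0$ exactly when $\delta_{\calA}(C\setminus\{c\})<\delta_{\calA}(C)$, that is, when $C\setminus\{c\}$ is closed.
By Lemma~\ref{lem:super}, this holds whenever some closed set omits $c$.
Hence, $\Phi(\calA)=C\setminus B_0$, and $m+1$ flow computations find it.

\emph{(i)} Let $\lambda$ be the number of these voters.
Then $q|\Phi(\calA)|-\lambda=f_{\calA}(C)-f_{\calA}(B_0)\le0$.

\emph{(ii)} The ballot meets $B_0$.
Making it empty raises $f_{\calA}(B_0)$ by one and every other value by at most one.
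So $B_0$ remains a maximizer, and no new maximizer appears.

\emph{(iii)} Lemma~\ref{lem:routing} gives a routing for $c$ into $C\setminus\{c\}$.
Call a candidate other than $c$ \emph{full} if it receives exactly $q$, and \emph{open} otherwise.
While some voter sends positive amounts to two open candidates, shift her amount from one to the other until the first amount is zero or the second candidate is full.
No zero amount becomes positive and full candidates stay full, so there are at most $nm+m$ shifts.
At the end, each voter uses at most one open candidate.

Put $\nu=\|\calA\|-\lambda$.
At most $\nu$ voters approve $c$, so the routing uses at most $\nu/q$ full and $\nu$ open candidates.
Let $P$ consist of these candidates together with $\Phi(\calA)$.
Obtain $X$ from Theorem~\ref{thm:blackbox} with $C'=C\setminus(P+c)$.
At most $\nu$ voters support $X$, so $|X|\le\nu/q$.
By Lemma~\ref{lem:core}(ii), $F_c(\calA)=P\cup X$ is in the core.
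Its size is at most $\lambda/q+(1+2/q)\nu\le(1+2/q)\|\calA\|$.
\end{proof}

\begin{theorem}\label{thm:exact-core}
There is an anonymous polynomial-time mechanism $\mu_0$ such that, for all $n\ge1$ and $1\le k<m$, its output is in the core and
\[
 \rd(\mu_0)\ge\frac{nk}{n+2k}-O(1).
\]
\end{theorem}
\begin{proof}
Put $h=nk/(n+2k)=k/(1+2/q)$ and $a=\lfloor m/2\rfloor$.
Note that $h<n$.
If $\|\calA\|<h$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:small}
 |\Phi(\calA)|<h/q<k/2,\qquad |F_c(\calA)|<k\quad(c\notin\Phi(\calA)).
\end{equation}

\emph{The mechanism.}
Suppose first that $\|\calA\|+1\ge h$.
Obtain $X$ from Theorem~\ref{thm:blackbox} with $C'=C\setminus\Phi(\calA)$.
The voters counted in Lemma~\ref{lem:phi}(i) do not support $X$, so $|\Phi(\calA)\cup X|\le n/q=k$.
Extend this set to size $k$.
The result is in the core by Lemma~\ref{lem:core}(i).

If $\|\calA\|+1<h$, read two sets $E,G\subseteq C$ from a message of length six.
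Let $\calA\oplus E$ be the profile with one empty ballot replaced by $E$, and put
\[
 \calF(\calA,E)=\{F_c(\calA):c\notin\Phi(\calA)\}\cup\{F_c(\calA\oplus E):c\notin\Phi(\calA\oplus E)\}.
\]
By~\eqref{eq:small}, both parts are nonempty and their members have size less than $k$.
Among the size-$k$ supersets of these members, select one with the most candidates from $G$.
This can be done by filling each member greedily.
Since $\calA$ is a subprofile of $\calA\oplus E$, the output is in the core at $\calA$.
In both cases, it contains $\Phi(\calA)$.

\emph{RAT-Degree.}
Let $|D|<h-s(6)-2$, and let $R$ be profitable for $T$.
Define $O$, $\calA^T$, and $\calA^R$ as in the proof of Theorem~\ref{thm:approx-core}.
As in~\eqref{eq:profitable}, we have $T\not\subseteq\Phi(\calA^T)$ and $O\not\subseteq\Phi(\calA^R)$.
Lemma~\ref{lem:required}(ii) gives $T\not\subseteq\Phi(\calA^R)$.
By Lemma~\ref{lem:phi}(ii), making the manipulator's ballot empty leaves $\Phi(\calA^T)$ unchanged.
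Hence, $\Phi(\calA^T)\subseteq\Phi(\calA^R)$ by Lemma~\ref{lem:required}(i), and $O\not\subseteq\Phi(\calA^T)$.

Choose $\bfU$ by Lemma~\ref{lem:message} so that $(E,G)=(R,T)$ under truth and $(E,G)=(T,O)$ under the report.
Both profiles have at most $|D|+1+s(6)<h-1$ nonempty ballots, so the mechanism reads these messages.
Ballots in $\Sigma_a$ have size greater than $k/2$.
By~\eqref{eq:small} and Lemma~\ref{lem:phi}(ii), we may remove the ballots of $\bfU$ one at a time to obtain
\[
 \Phi(D+T+\bfU)=\Phi(\calA^T),\qquad \Phi(D+R+\bfU)=\Phi(\calA^R).
\]
Thus, some member of $\calF(D+T+\bfU,R)$ does not contain $O$, and some member of $\calF(D+R+\bfU,T)$ does not contain $T$.
The two families have a common member, because $(D+T+\bfU)\oplus R$ and $(D+R+\bfU)\oplus T$ are the same multiset of ballots.
Lemma~\ref{lem:loss} gives committees $W,V$ with $u_T(W)>u_T(V)$.
The mechanism maximizes $u_T$ under truth and minimizes it under the report.
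So the truthful utility is at least $u_T(W)$, the reported utility is at most $u_T(V)$, and $R$ is unsafe.
\end{proof}

\section{Future Work}

The main remaining question is whether the exact core admits linear RAT-Degree for all $n$ and $k$.
The better of Proposition~\ref{prop:basic} and Theorem~\ref{thm:exact-core} always gives at least $\sqrt n/3-O(1)$.
The question is also open for \emph{Extended Justified Representation}~\cite{aziz2017}, which is implied by both of our axioms.
We do not know whether the factor two needed for RAT-Degree $n-O(1)$ in Theorem~\ref{thm:approx-core} can be reduced.

For $n\ge k$, Theorem~\ref{thm:approx-ejr} shows that an $\alpha$-EJR+ rule with linear RAT-Degree needs $\alpha=\Omega(\log k/\log\log k)$.
We have no matching construction, and it remains open whether a polylogarithmic factor suffices.

\appendix
\section{Encoding Messages in Ballots}\label{app:messages}

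Lemma~\ref{lem:message} plays the role of the algebraic encoding in~\cite{ai2026}.
We store both messages in a sum that the manipulator's report does not change, and we use a parity to choose between them.
We do not optimize the number of ballots.

\begin{proof}[Proof of Lemma~\ref{lem:message}]
Let $L=|\Sigma_a|>m$.
Number the subsets of size at most $a$ from $0$ to $L-1$, first by size and then colexicographically.
This also numbers the ballots in $\Sigma_a$.
Sums of binomial coefficients convert between a set and its number in polynomial time.
Through its digits in base $L$, a residue modulo $K=L^{2t+1}$ describes a triple $(x,M,M')$ consisting of a candidate and two messages.
The candidate is given by the first digit modulo $m$, so every triple occurs.

Put $r=4t+2$ and $\beta=\lceil\sqrt L\rceil$, so $\beta^r\ge K$.
We assign weights $\omega(U)$ to ballots in $\Sigma_a\setminus\{C\}$.
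If $r(\beta-1)\le L-1$, give the weights $j\beta^i$, for $0\le i<r$ and $1\le j<\beta$, to the first $r(\beta-1)$ such ballots in order.
Every residue is then a sum of at most $r$ weights.
Otherwise, $r\sqrt L>L$, so $L<r^2$ and $K<r^r$.
In this case, give weight one to the first such ballot.
All other ballots have weight zero.
In either case, every residue is a sum of at most $r^r$ weights, with repetition allowed.

If $n_U$ is the number of copies of $U$ in $\calA$, define
\[
 \sigma(\calA)=\sum_U\omega(U)\lfloor n_U/2\rfloor\bmod K.
\]
Only ballots that occur in $\calA$ contribute, so $\sigma$ is computable in polynomial time.
Decode $\sigma(\calA)$ as $(x,M,M')$.
Let $\msg(\calA)$ be $M$ if $x$ has an even number of approvals, and $M'$ otherwise.

Given $D,T,R,M,M'$, choose a candidate $x$ that lies in exactly one of $T,R$.
Start with $D+T$ and fill unknown positions as follows.
If $\omega(T)\ne0$, add at most one copy of $T$ to make its multiplicity odd.
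If $\omega(R)\ne0$, add at most one copy of $R$ to make its multiplicity even.
Replacing one $T$ by $R$ now leaves $\sigma$ unchanged.
Adding two copies of a ballot $U$ preserves this property and raises $\sigma$ by $\omega(U)$.
Add at most $r^r$ such pairs so that $\sigma$ describes $(x,M,M')$.
Finally, add the ballot $C$ if this is needed to give $x$ an even number of approvals, and leave all other positions empty.

The truthful profile now gives $M$.
Under the report, $\sigma$ is the same and $x$ has an odd number of approvals, which gives $M'$.
Thus, $s(t)=2r^r+3$ suffices.
When $m\ge r^2$, the construction uses at most $2r+3$ nonempty ballots.
\end{proof}

\end{document}
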